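# Fully Efficient Adaptive Regression under Arbitrary Designs and Symmetric Errors with a Central Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear regression in fixed dimension with an unknown symmetric error density. The density either has finite Fisher information, or has at the origin a pole, zero or power cusp of unknown order that carries asymptotically all the information. Under mild conditions on the singularity and a logarithmic moment condition, a single procedure recovers in total variation the Pitman distribution based on the true density. For each such density the convergence is uniform over all design matrices of full rank. Thus ignorance of the density costs nothing asymptotically, under any bounded loss. For random designs this sharpens the ratewise efficiency of Lai and Lee (2008) to efficiency with the exact constant, and it covers the boundary case that their $L_p$ estimators miss. We also prove that such recovery is impossible if the amplitude of a cusp is only required to vary slowly.

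*Key words and phrases:* Adaptive, cusp, leverage, $L_p$ criterion, nonregular model, Pitman estimator, regression.

## 1. Introduction

Suppose that we observe
$$Y_i=Z_i^{\mathrm T}\beta_0+U_i,\qquad i=1,\ldots,n, \tag{1.1}$$
where $\beta_0\in\mathbb R^d$, $d$ is fixed, and the $U_i$ are independent copies of a variable $U$ with unknown symmetric density $f$. The design matrix $\mathbf Z$, with rows $Z_i^{\mathrm T}$, is nonrandom or independent of the errors. A singularity of $f$ at the origin can permit estimation at rates faster than $n^{1/2}$. We ask whether a procedure that does not know $f$ can match the best equivariant procedure that does.

Lai and Lee (2008) treat this question at the level of rates, for random designs and densities that vary regularly at 0 with index $\zeta-1$. Their Theorem 1 bounds the rate of every regression-equivariant estimator. Suitable $L_p$ estimators reach the bound unless $\zeta=2$. Their data-driven choice of $p$ attains the best rate on a finite grid of candidates, up to a slowly varying factor.

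For finite Fisher information, Stone (1975), Bickel (1982) and Koul and Susarla (1983) obtain adaptive estimators with the exact constant, under designs in which each observation is asymptotically negligible. For known singular densities, Bayes estimators are efficient; see Ibragimov and Has'minskii (1981) and Dachian, Kordzakhia, Kutoyants and Novikov (2017). Ghosal and Samanta (1995) allow a finite-dimensional nuisance parameter, and Kleijn and Knapik (2012) an unknown density with a jump at its endpoint.

Recent work on unknown nonregular densities concerns rates. Kao, Xu and Zhang (2024) adapt to certain compactly supported laws, and Compton and Valiant (2025) to mixtures of symmetric log-concave laws, both up to logarithmic factors. Compton and Schramm (2026) extend the latter result to sub-Gaussian designs. Wang and Gao (2026) lose only constant factors in the location model with a symmetric unimodal density of monotone hazard rate. These are finite-sample results, and they cover endpoint singularities, which we do not. None gives the exact constant.

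We show that the exact constant is attainable simultaneously for regular densities and for central poles, zeros and cusps, with no condition on the design beyond full rank. To our knowledge, the uniformity over designs is new even for finite Fisher information. Section 2 states the results and Section 3 constructs the procedure. Section 4 examines the conditions on $f$ and gives an impossibility theorem. Section 5 concludes, and the Appendix contains the proofs.

## 2. Full Efficiency

An estimator, random set or random probability measure is *equivariant* if replacing $Y$ by $Y+\mathbf Zb$ translates it by $b$. For $\mathbf Z$ of rank $d$, the *Pitman distribution* $\Pi_n$ has density proportional to $\prod_i f(Y_i-Z_i^{\mathrm T}\beta)$. Best equivariant decisions are those that minimize expected loss under $\Pi_n$ (Pitman (1939)). We consider three types of density.

**(R)** $f$ is absolutely continuous and $I=\int f'^2/f<\infty$.

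**(P)** $f(u)=|u|^{\zeta-1}\mathcal L(|u|)$ near 0, where $\zeta\in(0,1)\cup(1,2]$ and $\mathcal L$ is slowly varying at 0. If $\zeta=2$, then $\mathcal L(u)|\log u|\to\infty$ as $u\downarrow0$. Here we put $(a,p)=(\zeta-1,0)$.

**(C)** $f(u)=f(0)\{1+(a/p)|u|^p+o(|u|^p)\}$ as $u\to0$, where $f(0)>0$, $a\ne0$ and $0<p\le1/2$. Here we put $\zeta=1$.

For type (R), let $\alpha=2$ and $J(t)=It^2/4$. For the other types let $\alpha=\zeta+2p$ and
$$J(t)=\kappa\,\mathbb E\big[|U|^{2p}\min(1,t^2/U^2)\big]\quad(|t|\le1),\qquad J(t)=J(1)t^2\quad(|t|>1).$$
Here $\kappa=a^2/4$ if $\alpha=2$, and otherwise
$$\kappa=\frac{\alpha(2-\alpha)}4\int\xi_1(x)^2dx,\qquad \xi_r(x)=\frac a{\alpha-1}\Big(|x-r|^{\frac{\alpha-1}2}-|x|^{\frac{\alpha-1}2}\Big).$$

Write $f_t=f(\cdot-t)$ and $H(t)=\int(\sqrt{f_t}-\sqrt f)^2$. We call a density of one of these types *tame* if $H(t)/J(t)\to1$ as $t\to0$. For types (P) and (C), this says that the singularity accounts for the whole Hellinger distance to first order. By Lemma 3 below, tame densities include all those of type (R), all symmetric gamma and Weibull densities, and all densities proportional to $\exp(-|u|^q)$, $q>0$.

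Section 3 defines an equivariant random probability measure $\hat\Pi_n$ from the data alone. Let $\|\cdot\|_{TV}$ denote total variation distance.

**Theorem 1.** *Let $f$ be tame and $\mathbb E\log(1+|U|)<\infty$. Then*
$$e_n\overset{\rm def}=\sup_{\mathbf Z}\ \mathbb E\|\hat\Pi_n-\Pi_n\|_{TV}\to0,$$
*where the supremum is over all nonrandom $n\times d$ matrices of rank $d$.*

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for every design of rank $d$.*

(i) *Let $\ell:\mathbb R^d\to[0,1]$ be measurable, and let $\hat\beta$ be equivariant and minimize $b\mapsto\int\ell(b-\beta)\,d\hat\Pi_n(\beta)$ to within $1/n$. For every equivariant $T$, even one that depends on $f$,*
$$\mathbb E\ell(\hat\beta-\beta_0)\le\mathbb E\ell(T-\beta_0)+2e_n+1/n.$$

(ii) *An equivariant set of $\hat\Pi_n$-probability $1-\gamma$ has coverage probability within $e_n$ of $1-\gamma$.*

To compare with Lai and Lee (2008), let the $Z_i$ be independent and identically distributed and satisfy their condition

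**(A0)** $\mathbb E\|Z_1\|^2|\log\|Z_1\||<\infty$, and $\mathbb P(Z_1^{\mathrm T}b=0)<1$ for all $b\neq0$.

Equivariance is then required only when $\mathbf Z$ has rank $d$. Define $\delta_n>0$ by $nJ(\delta_n)=1$. For $r\ge1$, let $\hat\beta_r$ minimize $b\mapsto\int\|b-\beta\|^rd\hat\Pi_n(\beta)$, taking the centroid of the minimizers in case of ties. Let
$$\mathcal R_n(r)=\inf_T\mathbb E\|T-\beta_0\|^r,$$
where $T$ ranges over equivariant estimators that may depend on $f$ and on the design law.

**Theorem 2.** *Assume* (A0) *and let $r\geq 1$. No moment of $U$ is required.*

(i) *If $f$ is of type* (R), (P) *or* (C), *tame or not, then $\hat\beta_r-\beta_0=O_p(\delta_n)$. If $f(u)=f(0)+O(|u|^q)$ near 0, with $f(0)>0$ and $q>1/2$, then $\hat\beta_r-\beta_0=O_p(n^{-1/2})$.*

(ii) *If $f$ is tame, then $\mathbb E\|\hat\Pi_n-\Pi_n\|_{TV}\to0$, $\liminf\delta_n^{-r}\mathcal R_n(r)>0$ and, for every $M>0$,*
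$$\limsup_{n\to\infty}\frac{\mathbb E\min\{\|\hat\beta_r-\beta_0\|^r,\,M\delta_n^r\}}{\mathcal R_n(r)}\le1 .$$

Part (i) covers every density in Theorem 1 of Lai and Lee (2008), and gives the rates in their bounds:

| Their condition | Type | Rate attained |
|---|---|---|
| (A1), $\zeta>2$ | (R) | $n^{1/2}$ |
| (A2), $\zeta=2$ | (P) | $(n\log n)^{1/2}$ |
| (A3), $\zeta<2$, $\zeta\ne1$ | (P) | $n^{1/\zeta}$ |
| (A4), $q<1/2$ | (C), $p=q$ | $n^{1/(2q+1)}$ |
| (A4), $q=1/2$ | (C), $p=q$ | $(n\log n)^{1/2}$ |
| (A4), $q>1/2$ | second clause of (i) | $n^{1/2}$ |

Thus one estimator attains all these rates with no slowly varying loss. For tame densities, part (ii) with $r=1,2$ shows that the smallest mean absolute and mean squared errors are attained with constant one, in the usual sense of truncated risk.

## 3. An Adaptive Procedure

For singular densities we use a signed $L_p$ criterion as a log-likelihood, and average with respect to it, in the manner of the quasi-posteriors of Chernozhukov and Hong (2003). The few observations of high leverage are treated through a density estimate instead. Throughout, $n$ is large, $m=\lceil n/\log n\rceil$ and $w_n=(\log n)^{1/4}$.

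### 3.1. Algorithm (A): partition of the design and initial fits

*Step 1.* Let $\mathcal H=\{i:Z_i^{\mathrm T}(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}Z_i>1/\log n\}$. Then $|\mathcal H|\le d\log n$.

*Step 2.* From the other rows remove $\lfloor n/(2d)\rfloor$ successive groups of $d$ rows. Each group is to contain a basis of maximal volume for the span of the rows then present. Let the pilot set $\mathcal P$ consist of $m$ of the rows left over. Let $\mathcal M$ be the complement of $\mathcal H\cup\mathcal P$, so that $\mathcal M$ contains all the groups.

*Step 3.* Minimize $\sum\log\cosh(Y_i-Z_i^{\mathrm T}\beta)$ on $\mathcal P$ to obtain residuals $\hat U_i$, $i\in\mathcal P$. Minimize it separately on $\mathcal H\cup\mathcal M$ to obtain $\tilde\beta$.

The groups are barycentric spanners (Awerbuch and Kleinberg (2008)). By Cramer's rule, each pilot row is a combination of the rows of any one group, with coefficients in $[-1,1]$. This will make the pilot information negligible whatever $f$ is.

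**Lemma 1.** *Fix a symmetric $f$ and $d$. Any minimizer $\check\beta$ of $\sum_{i\le n}\log\cosh(Y_i-Z_i^{\mathrm T}\beta)$ satisfies $\|\mathbf Z(\check\beta-\beta_0)\|=O_p(1)$, uniformly over $n$ and over $n\times d$ matrices of any rank.*

### 3.2. Algorithm (B): working likelihood

Put $\lambda_p(u)=(|u|^p-1)/p$ for $p>0$, and $\lambda_0(u)=\log|u|$. Fix odd, compactly supported $C^2$ functions $\phi_1,\phi_2,\ldots$ whose scalar multiples are dense among odd compactly supported $C^1$ functions in the norm $\sup|\phi|+\sup|\phi'|$. Scale them so that $|\phi_k|$, $|\phi_k'|$, $|\phi_k''|$ and the total variations of $\phi_k^2$ and $\phi_k'$ are at most 1.

*Step 1.* Put $x_1=n^{-1/32}$, $x_2=n^{-1/16}$ and
$$\hat\mu(x)=\frac{\#\{i\in\mathcal P:|\hat U_i|\le x\}}{2mx},\qquad \hat T(x)=\frac{|\hat\mu(2x)^{1/2}-\hat\mu(x)^{1/2}|}{x^{1/2}}.$$
Define $G$ by Step 2 if $\inf_{[x_2,x_1]}\hat T^2>1/\log n$, and by Step 3 otherwise.

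*Step 2.* Let $\hat\theta(x)=\log\{\hat\mu(2x)/\hat\mu(x)\}$. Let $\hat p$ be the point of $[0,1/2]$ nearest to $\log|\hat\theta(x_1)/\hat\theta(x_2)|/\log(x_1/x_2)$. Set
$$\hat a=\frac{(1+\hat p)\hat\theta(x_1)}{x_1^{\hat p}\lambda_{\hat p}(2)},\qquad G=\hat a\lambda_{\hat p}.$$

*Step 3.* Let $\hat V_k$ and $\hat B_k$ be the pilot averages of $\phi_k(\hat U_i)^2$ and $\phi_k'(\hat U_i)$. Maximize $\hat B_k^2/\hat V_k$ over those $k\le n$ with $\hat V_k\ge1/\log\log n$. For the first maximizer set $\psi=-(\hat B_k/\hat V_k)\phi_k$ and $G(u)=\int_0^u\psi$. This is the score-fitting criterion of Cox (1985).

*Step 4.* Set $\hat f(u)=n^{1/6}(2m)^{-1}\#\{i\in\mathcal P:|\hat U_i-u|\le n^{-1/6}\}$.

If $G$ is left undefined, set $G=0$. Let $X_t(u)=\exp[\{G(u-t)-G(u)\}/2]$.

**Lemma 2.** *Let $f$ be of type* (R), (P) *or* (C). *There are constants $\epsilon_n\to0$, free of the design, and events $\Omega_n$, determined by the pilot errors, with $\mathbb P(\Omega_n)\to1$ uniformly in the design, such that the following holds. On $\Omega_n$, for large $n$ and all $|t|,|t'|\le2/w_n$,*
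$$\Big|\int X_t^2f-1\Big|\le\epsilon_nJ(t)+n^{-2},\tag{3.1}$$
$$\Big|\int(X_t-X_{t'})^2f-J(t-t')\Big|\le\epsilon_n\{J(t)+J(t')\}+n^{-2}.\tag{3.2}$$
*If $f$ is tame, then also*
$$\int(X_t\sqrt f-\sqrt{f_t})^2\le\epsilon_nJ(t)+n^{-2}.\tag{3.3}$$
*If in addition $\mathbb E\log(1+|U|)<\infty$, then $\|\hat f-f\|_1\le\epsilon_n/\log n$ on $\Omega_n$.*

*For $f$ as in the second clause of Theorem 2(i), (3.1) and (3.2) hold with $J(t)$ replaced by $I_nt^2/4$, where $I_n$ depends on the pilot and is bounded away from zero.*

### 3.3. The adaptive distribution

Let $\mathcal B=\{\beta:\|\mathbf Z(\beta-\tilde\beta)\|\le w_n\}$. Define $\hat\Pi_n$ by the density
$$\hat\pi(\beta)\propto 1\{\beta\in\mathcal B\}\prod_{i\in\mathcal H}\hat f(Y_i-Z_i^{\mathrm T}\beta)\ \exp\Big\{\sum_{i\in\mathcal M}G(Y_i-Z_i^{\mathrm T}\beta)\Big\}.$$
If this cannot be normalized, take the point mass at $\tilde\beta$. Since $G$ and $\hat f$ depend only on residuals, $\hat\Pi_n$ is equivariant. The sign of $\hat a$ settles the choice between minimizing and maximizing the $L_p$ criterion, for which Lai and Lee (2008) use a search algorithm.

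## 4. Scope of the Conditions

Tameness follows from ordinary smoothness assumptions.

**Lemma 3.** *Every density of type* (R) *is tame. Let $f$ be of type* (P) *or* (C), *with $\int_{|u|>\eta}(\sqrt{f_t}-\sqrt f)^2=o(J(t))$ as $t\to0$ for every $\eta>0$. Then $f$ is tame under either of the following conditions, for some $\Delta>0$.*

(a) *$f$ is locally absolutely continuous on $(0,\Delta)$, and $u^{1-p}f'(u)/f(u)\to a$ as $u\downarrow0$.*

(b) *$f$ is of type* (P) *with $\zeta<2$, $\mathcal L$ is continuous and positive on $[0,\Delta]$ and, for some $s>\zeta$,*
$$\int_0^{\Delta/2}|\mathcal L(u+t)^{1/s}-\mathcal L(u)^{1/s}|^su^{\zeta-1}du=O(t^s)\quad\text{as }t\downarrow0.$$

The condition on $|u|>\eta$ holds when the Fisher information outside each neighbourhood of 0 is finite. Condition (b) is (A3) of Lai and Lee (2008). Their (A2) implies (a), as does (A4) with $q\le1/2$ when its expansion can be differentiated.

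For $\zeta<2$, type (P) allows an arbitrary slowly varying factor, whereas type (C) requires the amplitude of the cusp to converge. This difference cannot be removed. Fix $p\in(0,1/2)$, and let $\mathcal C_p$ consist of the symmetric unimodal densities proportional to
$$\exp\{-u^2-L(|u|)|u|^p\},$$
where $L:(0,\infty)\to[1,2]$ is locally absolutely continuous, $|uL'(u)|\le p$, and $uL'(u)\to0$ as $u\downarrow0$.

**Theorem 3.** *In the location model $Z_i\equiv1$, no sequence of data-based probability measures $\check\Pi_n$ satisfies $\mathbb E\|\check\Pi_n-\Pi_n\|_{TV}\to0$ for every $f\in\mathcal C_p$.*

By Lemma 3(a), Theorem 1 applies to every member of $\mathcal C_p$ for which $L(0+)$ exists.

## 5. Conclusion and Discussion

For tame symmetric densities with a logarithmic moment, equivariant inference under bounded loss is asymptotically as accurate without knowledge of the density as with it, whatever the design. The argument uses no limit experiment, and along a general sequence of designs none need exist.

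The convergence is pointwise in $f$. The tuning sequences were chosen to simplify the proofs, and we make no claim about moderate sample sizes. Asymmetric errors, and efficiency when the dominant singularity lies away from the origin, are not covered.

## Appendix

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on a nonrandom design.

### A.1. Preliminaries

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem (Bingham, Goldie and Teugels (1987), Section 1.5). For types (P) and (C), the first two state that $f(\tau x)/f(\tau)\to|x|^{\zeta-1}$ locally uniformly in $x\ne0$ as $\tau\downarrow0$, and that for each $\epsilon>0$ this ratio is at most $C\max(|x|^{\zeta-1-\epsilon},|x|^{\zeta-1+\epsilon})$ when $\tau$ and $|\tau x|$ are small.

Put $v(\tau)=f(\tau)\tau^{1+2p}$. Karamata's theorem shows that $J$ is regularly varying with index $\alpha$, and that
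$$\begin{aligned}J(\tau)&\sim v(\tau)\textstyle\int\xi_1^2&&(\alpha<2),\\ J(\tau)&\sim\tfrac14a^2\tau^2\,\mathbb E[|U|^{2p-2};|U|>\tau],\qquad v(\tau)=o(J(\tau))&&(\alpha=2).\end{aligned}\tag{A.1}$$
Also $\tau^2=o(J(\tau))$ for these types, since $\mathbb E|U|^{2p-2}=\infty$.

For all three types, $J$ is even, continuous and nondecreasing in $|t|$, and
$$s^2J(t)\le J(st)\le Cs^{\alpha/2}J(t),\qquad 0<s\le1.\tag{A.2}$$
In particular, $\sqrt J$ is subadditive. If $f$ is tame, then $H\le CJ$ everywhere.

Next take a design of rank $d$ and errors with any joint density $g$. Let $\Pi^g$ have density $\pi(\beta)\propto g(Y-\mathbf Z\beta)$. Write $Y=\mathbf Z\bar\beta+R$, where $\bar\beta$ is the least squares estimator. Given $R$, the vector $\beta_0-\bar\beta$ has density proportional to $b\mapsto g(R-\mathbf Zb)$. This is also the law of $\beta-\bar\beta$ under $\Pi^g$. Hence, if $\Phi\ge0$ and $\Phi(Y+\mathbf Zb,\beta+b)=\Phi(Y,\beta)$ for all $b$, then
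$$\mathbb E\Phi(Y,\beta_0)=\mathbb E\int\Phi(Y,\beta)\,d\Pi^g(\beta).\tag{A.3}$$
Let $\Pi'$ be a random probability measure whose absolutely continuous part has an equivariant density $\pi'$. Taking $\Phi=(1-\pi'/\pi)_+$ gives
$$\mathbb E\|\Pi'-\Pi^g\|_{TV}=\mathbb E\{1-\pi'(\beta_0)/\pi(\beta_0)\}_+.\tag{A.4}$$
The representation as conditional laws, with the triangle inequality, also gives
$$\mathbb E_g\|\Pi^g-\Pi^{g'}\|_{TV}\le\|g-g'\|_1,\tag{A.5}$$
where $\Pi^{g'}$ is chosen arbitrarily when it is undefined.

### A.2. Proofs of Theorem 1 and Corollary 1

It suffices to argue along an arbitrary sequence of designs. Take $\beta_0=0$ and put $Q(b)=\sum_{i\in\mathcal M}J(Z_i^{\mathrm T}b)$. For $i\in\mathcal P$ and each group of Algorithm (A), (A.2) gives $J(Z_i^{\mathrm T}b)\le d^2\sum_{j\in\text{group}}J(Z_j^{\mathrm T}b)$. Averaging over groups,
$$\sum_{i\in\mathcal P}J(Z_i^{\mathrm T}b)\le CQ(b)/\log n.\tag{A.6}$$
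The same holds with $t^2$ in place of $J(t)$. So the nonpilot rows have rank $d$, and Lemma 1 gives $\|\mathbf Z\tilde\beta\|=O_p(1)$.

In Steps 1–5 we condition on an arbitrary sequence of pilot outcomes in $\Omega_n$, so that $G$ and $\hat f$ are fixed.

*Step 1: change of error law.* Let $\mathbb P^*$ give the errors in $\mathcal H$ density $\hat f$ and those in $\mathcal M$ density $f$, independently. Its $L_1$ distance from the true law of these errors is at most $|\mathcal H|\,\|\hat f-f\|_1\to0$. Let $\Pi^*$ and $\Pi^\circ$ be the Pitman distributions of the nonpilot data under $\mathbb P^*$ and under the true law. By (A.5), $\mathbb E\|\Pi^*-\Pi^\circ\|_{TV}\to0$.

In Steps 2–5 we work under $\mathbb P^*$. Define
$$\nu(db)=\prod_{\mathcal H}\frac{\hat f(U_i-Z_i^{\mathrm T}b)}{\hat f(U_i)}\,db,\qquad \Lambda(b)=\prod_{\mathcal M}\frac{f(U_i-Z_i^{\mathrm T}b)}{f(U_i)},\qquad\hat\Lambda(b)=\prod_{\mathcal M}X_{Z_i^{\mathrm T}b}(U_i)^2.$$
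Then $d\Pi^*\propto\Lambda\,d\nu$ and $d\hat\Pi_n\propto1_{\mathcal B}\hat\Lambda\,d\nu$, and $\nu$ is independent of $(\Lambda,\hat\Lambda)$.

*Step 2: geometry.* Put
$$\rho(b)=\{Q(b)+\|\mathbf Zb\|^2/w_n^2\}^{1/2},\qquad\mathcal K_r=\{\rho\le r\},\qquad\mathcal S=\{b:\|\mathbf Zb\|\le2w_n\}.$$
With probability tending to one, $\mathcal K_{1/2}\subset\mathcal B\subset\mathcal S$. On $\mathcal S$ we have $Q\ge\rho^2-4$ and $|Z_i^{\mathrm T}b|\le2/w_n$ for $i\in\mathcal M$, so Lemma 2 applies there.

The function $\rho(b-b')$ is a metric. By (A.2), $\mathcal K_R\subset(CR/r)^{4/\alpha}\mathcal K_r$ for $R\ge r$. Comparing volumes, an $r$-separated subset of $\mathcal K_R$ has at most $C(R/r)^{4d/\alpha}$ points.

Almost surely $0<\nu(\mathcal K_r)<\infty$, because the density of $\nu$ has mean at most 1 and tends to 1 in probability as $b\to0$. We claim that, for all $x$ and $R\geq r$,
$$\mathbb E\frac{\nu(x+\mathcal K_{r/2})}{\nu(\mathcal K_r)}\le1,\qquad\mathbb E\frac{\nu(\mathcal K_R)}{\nu(\mathcal K_r)}\le C(R/r)^{4d/\alpha}.\tag{A.7}$$
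This is a version of the covering inequality of Devroye and Wagner (1980). Let $g$ be the joint density of the errors in $\mathcal H$, and let $A=x+\mathcal K_{r/2}$. The substitution $u=y+\mathbf Z_{\mathcal H}b$ turns the first expectation into
$$\int g(y)\int_A\frac{g(y+\mathbf Z_{\mathcal H}b)}{\int_{b-\mathcal K_r}g(y+\mathbf Z_{\mathcal H}b')\,db'}\,db\,dy .$$
This is at most 1, since $b-\mathcal K_r\supset A$ for $b\in A$. If $\mathcal H$ is empty, $\nu$ is Lebesgue measure and the bound is immediate. The second inequality follows by covering. Write $\bar\nu=\nu/\nu(\mathcal K_1)$.

*Step 3: tails.* We sum square roots over cells, as in Walker (2004). Take a maximal $\frac12$-separated set $\{b_j\}$ in $\mathcal S$, and partition $\mathcal S$ into cells $A_j\subset b_j+\mathcal K_{1/2}$. For $x,y\ge0$ and $w=(1+x)/2\geq1/2$,
$$w+\frac{y^2}w-2=\frac{(y-w)^2}w+2y-2\le(y^2-1)-\frac14(y-1)^2+\frac32(y-x)^2.$$
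Apply this with $x=X_{Z_i^{\mathrm T}b_j}(U_i)$ and $y=X_{Z_i^{\mathrm T}b}(U_i)$, where $b\in A_j$. Let $W_j$ be the product over $\mathcal M$ of the corresponding $w$. Independence, $\log s\le s-1$, (3.1) and (3.2) give
$$\begin{aligned}\log\{\mathbb EW_j\cdot\mathbb E(\hat\Lambda(b)/W_j)\}&\le-\tfrac14Q(b)+\tfrac32Q(b-b_j)+C\epsilon_n\{Q(b)+Q(b_j)\}+C/n\\&\le C-c\rho(b_j)^2.\end{aligned}$$
By the Cauchy–Schwarz inequality and (A.7), $\mathbb E(\int_{A_j}\hat\Lambda\,d\bar\nu)^{1/2}\le Ce^{-c\rho(b_j)^2}$. The number of $b_j$ in $\mathcal K_R$ grows at most polynomially in $R$. Summing over cells therefore gives, for each $k\ge0$ and all $M>0$,
$$\mathbb E\Big(\int_{\mathcal S}\rho^k\hat\Lambda\,d\bar\nu\Big)^{1/2}\le C_k,\qquad\mathbb E\Big(\int_{\mathcal S\setminus\mathcal K_M}\hat\Lambda\,d\bar\nu\Big)^{1/2}\le Ce^{-cM^2}.\tag{A.8}$$

*Step 4: the normalizing constant.* Fix $r\le1/2$. Since $2y=1+y^2-(y-1)^2$, (3.1) and (3.2) give $\mathbb E\hat\Lambda\le1+o(1)$ and $\mathbb E\hat\Lambda^{1/2}\ge1-r^2/2-o(1)$, uniformly on $\mathcal K_r$. Thus $\mathbb E(\hat\Lambda^{1/2}-1)^2\le r^2+o(1)$, and $\mathbb P\{\hat\Lambda(b)<1/4\}\le4r^2+o(1)$ there. Markov's inequality, applied given $\nu$, yields
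$$\mathbb P\Big\{\int_{\mathcal K_r}\hat\Lambda\,d\bar\nu<\bar\nu(\mathcal K_r)/8\Big\}\le8r^2+o(1).$$
By (A.7), $1/\bar\nu(\mathcal K_r)=O_p(1)$. As $r$ is arbitrary, $1/\int_{\mathcal B}\hat\Lambda\,d\bar\nu=O_p(1)$. With (A.8), this gives
$$\int\rho^k\,d\hat\Pi_n=O_p(1)\quad\text{for every }k\geq0.\tag{A.9}$$

*Step 5: comparison of likelihoods.* By (3.1) and (3.3), $\int X_t\sqrt{ff_t}\ge1-\epsilon_nJ(t)-n^{-2}$. Uniformly on $\mathcal S\cap\mathcal K_M$ we therefore have
$$\mathbb E(\hat\Lambda\Lambda)^{1/2}\ge1-o(1),\qquad\mathbb E\hat\Lambda\le1+o(1),\qquad\mathbb E\Lambda\le1.$$
So $\mathbb E(\hat\Lambda^{1/2}-\Lambda^{1/2})^2\to0$, and hence $\mathbb E|\hat\Lambda-\Lambda|\to0$, uniformly on this set. With probability tending to one,
$$1-\frac{\hat\pi(0)}{\pi^*(0)}=1-\frac{\int\Lambda\,d\bar\nu}{\int_{\mathcal B}\hat\Lambda\,d\bar\nu}\le\frac{\int_{\mathcal S\cap\mathcal K_M}|\hat\Lambda-\Lambda|\,d\bar\nu+\int_{\mathcal S\setminus\mathcal K_M}\hat\Lambda\,d\bar\nu}{\int_{\mathcal B}\hat\Lambda\,d\bar\nu}.$$
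Let $n\to\infty$ and then $M\to\infty$. By (A.7), (A.8) and Step 4, the positive part of the left side tends to zero in probability. It is at most 1, so (A.4) gives $\mathbb E\|\hat\Pi_n-\Pi^*\|_{TV}\to0$.

By Step 1, $\mathbb E\|\hat\Pi_n-\Pi^\circ\|_{TV}\to0$ and (A.9) hold under the true law. They also hold unconditionally, since the pilot outcomes in $\Omega_n$ were arbitrary.

*Step 6: restoring the pilot.* Let $\Lambda_{\mathcal P}(b)$ be the true likelihood ratio of the pilot data. It is independent of $\Pi^\circ$. The quantity $\mathbb E(1-\Lambda_{\mathcal P}(b))_+$ is a total variation distance, so it is at most $\{\sum_{\mathcal P}H(Z_i^{\mathrm T}b)\}^{1/2}$. By (A.4) and (A.6),
$$\mathbb E\|\Pi^\circ-\Pi_n\|_{TV}=\mathbb E\Big(1-\int\Lambda_{\mathcal P}\,d\Pi^\circ\Big)_+\le\mathbb E\int\min\Big\{1,\frac{C\rho}{\sqrt{\log n}}\Big\}d\Pi^\circ.$$
Replacing $\Pi^\circ$ by $\hat\Pi_n$ changes the right side by $o(1)$, and the result tends to zero by (A.9). This proves Theorem 1.

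For Corollary 1, apply (A.3) to $\ell(T-\beta)$, to $\ell(\hat\beta-\beta)$ and to the indicator of the set. Each replacement of $\Pi_n$ by $\hat\Pi_n$ costs at most $e_n$. ∎

### A.3. Proof of Theorem 2

Take $\beta_0=0$. Under (A0), $\max_i\|Z_i\|^2=o_p(n/\log n)$ and $\mathbf Z^{\mathrm T}\mathbf Z/n$ has a positive definite limit. So $\mathcal H$ is empty with probability tending to one. For such designs Section A.2 does not use $\hat f$ or the logarithmic moment, and its proof of (A.9) does not use tameness. This gives the first assertion of (ii), and (A.9) for all three types.

The function $e\mapsto\mathbb E\min(1,|Z_1^{\mathrm T}e|)$ is continuous and positive on the unit sphere, and its empirical version converges uniformly. Since $m=o(n)$, with probability tending to one every $b$ satisfies $|Z_i^{\mathrm T}b|\ge c\|b\|$ for at least $cn$ indices in $\mathcal M$. By (A.2), $Q(b)\ge cnJ(\|b\|)$, and so $\|b\|/\delta_n\le1+C\rho(b)^{4/\alpha}$. Thus
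$$\int\|\beta/\delta_n\|^kd\hat\Pi_n=O_p(1)\quad\text{for every }k\geq0.\tag{A.10}$$
As $\|\hat\beta_r\|\le2(\int\|\beta\|^rd\hat\Pi_n)^{1/r}$, the first clause of (i) follows. For the second, use $J(t)=I_nt^2/4$, which satisfies (A.2) with $\alpha=2$ and $C=1$.

Now let $f$ be tame. If $\|b\|=c\delta_n$ with $c$ small, then
$$n\mathbb EH(Z_1^{\mathrm T}b)\le CnJ(\|b\|)\,\mathbb E(1+\|Z_1\|^2)\le1/4.$$
The laws of the data under $0$ and $b$ are then within total variation $1/2$. The events $\{\|T\|<\|b\|/2\}$ and $\{\|T-b\|<\|b\|/2\}$ are disjoint. Equivariance therefore gives $\mathbb P(\|T\|\ge\|b\|/2)\ge1/4-o(1)$, uniformly in $T$. Hence $\liminf\delta_n^{-r}\mathcal R_n(r)>0$.

Put $\hat R=\min_b\int\|b-\beta/\delta_n\|^rd\hat\Pi_n$. By (A.3) and convergence in total variation,
$$\mathbb E\min(\|\hat\beta_r/\delta_n\|^r,M)\le\mathbb E\min(\hat R,M)+o(1).$$
Given $\epsilon>0$, the integral in (A.10) with $k=r+1$ is bounded by a constant with probability at least $1-\epsilon$. On that event, for a large constant $K$,
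$$\inf_b\int\min(\|b-\beta/\delta_n\|^r,K)\,d\hat\Pi_n\ge\hat R-\epsilon.$$
Indeed, the integral exceeds $\hat R$ for $b$ outside a fixed ball, and inside that ball truncation costs $O(K^{-1/r})$. Using (A.3) again,
$$\delta_n^{-r}\mathcal R_n(r)\ge\mathbb E\min(\hat R,M)-(M+1)\epsilon-o(1).$$
Since $\epsilon$ is arbitrary and the left side is bounded away from zero, (ii) follows. ∎

### A.4. Proof of Lemma 1

Restricting to the row space and reparametrizing, assume that $\beta_0=0$ and that $\mathbf Z^{\mathrm T}\mathbf Z$ is the identity. Fix $K>1$ and $\eta>0$. Call a row small if $\|Z_i\|\le\eta$; at most $d/\eta^2$ rows are not small. For a unit vector $e$, put $t_i=Z_i^{\mathrm T}e$ and $\sigma^2=\sum_{\rm small}t_i^2$.

With probability at least $1-3d/K^2$, we have $|U_i|\le K'=K'(K,\eta)$ on all rows that are not small and, for all $e$,
$$\Big|\sum_{\rm small}t_i\tanh U_i\Big|\le K\sigma,\qquad\sum_{\rm small}t_i^2\operatorname{sech}^2(|U_i|+1)\ge c\sigma^2-K\eta,$$
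where $c=\mathbb E\operatorname{sech}^2(|U|+1)$. For the first inequality, the projection of $(\tanh U_i)$ on a space of dimension at most $d$ has mean squared norm at most $d$. For the second, the associated centred matrix has mean squared Frobenius norm at most $\sum_{\rm small}\|Z_i\|^4\le d\eta^2$.

The radial derivative of the criterion at $Re$ is $\sum t_i\tanh(Rt_i-U_i)$, and each term is nondecreasing in $R$. For $R\ge1/\eta$ the small rows contribute at least $-K\sigma+(c\sigma^2/\eta-K)_+$. Each other row contributes at least $|t_i|/2-2(K'+1)/R$, so for large $R$ their total is at least $\frac12(1-\sigma^2)^{1/2}-\frac1{10}$.

The derivative is thus positive if $\sigma\le1/(10K)$. It is also positive if $\sigma>1/(10K)$, provided that $\eta$ was chosen small in terms of $K$ and $c$. Convexity gives $\|\check\beta\|\le R$. ∎

### A.5. Proof of Lemma 2

Let $\Omega_n$ be the event that $\sum_{\mathcal P}(\hat U_i-U_i)^2\le\log n$ and that the empirical distribution function of the pilot errors is uniformly within $n^{-1/3}$ of the true one. Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb P(\Omega_n)\to1$ uniformly. We argue along an arbitrary sequence of designs and outcomes in $\Omega_n$, which makes the bounds uniform. Expectations refer to an independent $U$.

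*Step 1: the density estimate.* The pilot mean of $|\hat U_i-U_i|$ is at most $n^{-1/2}\log n$. So replacing $\hat U_i$ by $U_i$ changes $\hat f$ by $O(n^{-1/3}\log n)$ in $L_1$. The resulting density is uniformly within $n^{-1/6}$ of the corresponding moving average of $f$. Splitting the line at $\pm n^{1/12}$ gives
$$\|\hat f-f\|_1\le Cn^{-1/12}+2\mathbb P(|U|>n^{1/12}-1)+2\sup_{|t|\le n^{-1/6}}H(t)^{1/2}.$$
This is $o(1/\log n)$ for tame $f$ with a logarithmic moment.

*Step 2: choice of branch.* Let $\mu(x)=\mathbb P(|U|\le x)/(2x)$, and define $T,\theta$ from $\mu$ as $\hat T,\hat\theta$ are defined from $\hat\mu$. In all cases $f(u)\le C/|u|$ near 0. The fraction of pilot indices with $|\hat U_i-U_i|>n^{-1/4}$ is $O(n^{-1/4})$. Hence
$$|\hat\mu(x)-\mu(x)|\le Cn^{-1/4}x^{-2}\le Cx^2,\qquad x_2\le x\le2x_1,\tag{A.11}$$
and $|\hat T-T|\le Cn^{-1/64}$ on $[x_2,x_1]$.

For type (R), $h=\sqrt f$ is absolutely continuous with $h'\in L_2$. Since $\mu(x)^{1/2}$ is the $L_2[0,1]$ norm of $y\mapsto h(xy)$,
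$$T(x)^2\le\int_0^1y\int_{xy}^{2xy}h'(u)^2\,du\,dy.$$
Thus $\int_0^1T(x)^2dx/x<\infty$, so that $\inf_{[x_2,x_1]}T^2=o(1/\log n)$. Under the second clause of Theorem 2(i), $T(x)=O(x^{q-1/2})$. In both cases Algorithm (B) eventually uses its Step 3.

For types (P) and (C), integration gives
$$\theta(x)\sim\frac{a\lambda_p(2)}{1+p}x^p,\qquad T(x)^2\asymp f(x)x^{2p-1}.$$
Hence $T(x)^2|\log x|\to\infty$, and Algorithm (B) eventually uses its Step 2. By (A.11), $\hat\theta(x_j)/\theta(x_j)\to1$ for $j=1,2$. It follows that
$$(\hat p-p)\log n\to0,\qquad\hat a\to a.\tag{A.12}$$

*Step 3: the regular branch.* Put $V_k=\mathbb E\phi_k^2$ and $B_k=\mathbb E\phi_k'$. Uniformly in $k$, $|\hat V_k-V_k|+|\hat B_k-B_k|\le Cn^{-1/3}$. With $I_n=\mathbb E\psi^2$, this gives
$$\mathbb E\psi'=-I_n+o(1),\qquad\liminf I_n\ge\sup_{k:V_k>0}B_k^2/V_k.$$
The supremum is positive, for otherwise symmetry would force the distributional derivative of $f$ to vanish. Since $|\psi|,|\psi'|,|\psi''|\le\log\log n$, we have, uniformly in $u$ and $|t|\le2/w_n$,
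$$X_t-1=-t\psi/2+o(|t|),\qquad X_t^2-1=-t\psi+t^2(\psi'+\psi^2)/2+o(t^2).$$
As $\mathbb E\psi=0$, (3.1) and (3.2) follow with $I_nt^2/4$ for $J(t)$.

For type (R), $B_k=-\mathbb E(\phi_kf'/f)$, so the supremum equals $I$. Also $0\le\mathbb E(\psi-f'/f)^2=I-I_n+o(1)$. Thus $I_n\to I$ and $\psi\to f'/f$ in $L_2(f)$. Now (3.3) follows from $\|\sqrt{f_t}-h+th'\|_2=o(|t|)$.

*Step 4: bounds for the singular branch.* Write $D_t=2\log X_t$ and $S_t=(D_t+D_{-t})/2$. Let $|t|\le\tau\le2/w_n$. Taylor's theorem gives
$$|D_t(u)|\le C\tau|u|^{\hat p-1}\le C,\qquad|S_t(u)|\le C\tau^2|u|^{\hat p-2}\qquad(|u|\ge2\tau).\tag{A.13}$$
For type (C), $\sup_u|D_t|\le C\tau^{\hat p}\to0$. For type (P) and $|u|\le2\tau$, Cauchy's mean value theorem gives $D_t=\hat as\log|1-t/u|$ with $0<s\le1$, so $X_t^2\le1+|1-t/u|^{\hat a}$.

Put $u=\tau x$, $t=\tau r$ and $\omega(x)=f(\tau x)/f(\tau)$. For type (P), Potter's bounds give
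$$(1+X_t^2)\,\omega\le C\big(|x|^{a-\epsilon}+|x-r|^{a-\epsilon}|x|^{-2\epsilon}\big),\qquad|x|\le2.\tag{A.14}$$
As $a>-1$, the right side is uniformly integrable over $|r|\le1$ for small $\epsilon$.

Taking $\tau=|t|$, these bounds show for both types that
$$\mathbb E(X_t-1)^2\le\mathbb E|X_t^2-1|\le C\{\tau f(\tau)+\mathbb P(|U|\le\sqrt\tau)+\sqrt\tau\}\le C\tau^c.$$
Also $J(\tau)\le C\tau^{\alpha/2}$. For a large constant $K$, the term $n^{-2}$ thus suffices in (3.1)–(3.3) when the shifts are at most $n^{-K}$.

It remains to treat sequences with $n^{-K}\le\tau=\max(|t|,|t'|)\le2/w_n$, and to show that the left sides are $o(J(\tau))$. We may assume that $t/\tau\to r$ and $t'/\tau\to r'$, and take $t=\tau$ in (3.1) and (3.3). By (A.12), $\hat a|u|^{\hat p}\sim a|u|^p$ uniformly on $\tau\le|u|\le1$.

Symmetry gives
$$\mathbb EX_\tau^2-1=\tfrac12\int(X_\tau^2+X_{-\tau}^2-2)f,\tag{A.15}$$
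which we use for type (P). Direct integration shows that
$$\int(|x-1|^s+|x+1|^s-2|x|^s)\,dx=0,\qquad|s|<1.\tag{A.16}$$
For type (C) this gives $\int S_\tau=0$, and we use instead
$$\mathbb EX_\tau^2-1=\int S_\tau\{f-f(0)\}+\{\tfrac14+o(1)\}\int(D_\tau^2+D_{-\tau}^2)f.\tag{A.17}$$
By (A.13), any fixed region $|u|>\eta$ contributes $O(\tau^2)=o(J(\tau))$ to the integrals in (3.2), (A.15) and (A.17).

On $|u|\le\eta$, with $\eta$ small, substitute $u=\tau x$ and divide these integrals by $v(\tau)$. The resulting integrands are uniformly integrable on $|x|\le2$, by (A.14) for type (P) and by boundedness for type (C). On $2\le|x|\le\eta/\tau$ they are at most $C|x|^{\alpha-3+\epsilon}$ in absolute value.

*Step 5: the case $\alpha<2$.* The last bound is integrable, so we may pass to pointwise limits. For both types, $\tau^{-p}\{X_t(\tau x)-1\}\omega(x)^{1/2}\to\xi_r(x)$ almost everywhere. Therefore
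$$\frac{\mathbb E(X_t-X_{t'})^2}{v(\tau)}\to\int(\xi_r-\xi_{r'})^2=|r-r'|^\alpha\int\xi_1^2.$$
With (A.1) and $J(t-t')/J(\tau)\to|r-r'|^\alpha$, this proves (3.2).

The limiting integrand in (A.15) is $\frac12(|x-1|^a+|x+1|^a-2|x|^a)$. The two limiting integrands in (A.17) add up to
$$\frac{a^2}{4p^2}\big(|x-1|^{2p}+|x+1|^{2p}-2|x|^{2p}\big).$$
Both expressions integrate to zero by (A.16), which proves (3.1).

*Step 6: the case $\alpha=2$.* For fixed $M$, the region $|u|\le M\tau$ contributes $O(v(\tau))=o(J(\tau))$. On $M\tau<|u|\le\eta$,
$$D_t=-at\operatorname{sgn}(u)|u|^{p-1}(1+o_*),\qquad S_\tau=\tfrac12a(p-1)\tau^2|u|^{p-2}(1+o_*),\qquad D_t=o_*.$$
Here $o_*$ denotes terms that vanish uniformly when $n\to\infty$, followed by $M\to\infty$ and $\eta\to0$. For fixed $M$ and $\eta$,
$$\tfrac14a^2\tau^2\,\mathbb E[|U|^{2p-2};M\tau<|U|\le\eta]\sim J(\tau).$$
Since $X_t-1=\frac12D_t(1+o_*)$, (3.2) follows.

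For type (P) we have $(a,p)=(1,0)$, and the integrand in (A.15) is $(-\frac12+\frac12+o_*)\tau^2u^{-2}f(u)$. For type (C) we have $p=1/2$, and the integrands in (A.17) add up to $(-\frac12+\frac12+o_*)a^2\tau^2|u|^{-1}f(u)$. This proves (3.1).

*Step 7: proof of* (3.3). The reflection $u\mapsto t-u$ preserves $ff_t$ and changes $X_t$ to $1/X_t$. Expanding the square therefore gives
$$\int(X_t\sqrt f-\sqrt{f_t})^2=(\mathbb EX_t^2-1)+H(t)-\int(X_t-1)^2X_t^{-1}\sqrt{ff_t}.$$
Take $t=\tau$. At $u=\tau x$, the factor $X_t^{-1}(f_t/f)^{1/2}$ tends to 1 for $x\ne0,1$. When $\alpha=2$, it equals $1+o_*$ on $M\tau<|u|\le\eta$. The last integral is thus at least $\{1-o(1)\}J(\tau)$, by Fatou's lemma if $\alpha<2$ and by Step 6 if $\alpha=2$. The first term is $o(J(\tau))$, and tameness completes the proof. ∎

### A.6. Proof of Lemma 3

For type (R), use the $L_2$ expansion of $\sqrt{f_t}$ in Step 3 of Section A.5. Otherwise take $G=a\lambda_p$. Steps 4–6 of that section give $\int(X_t-1)^2f\sim J(t)$, so it suffices to prove that $\int(X_t\sqrt f-\sqrt{f_t})^2=o(J(t))$.

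The region $|u|>\eta$ contributes $o(J(t))$, by hypothesis and (A.13). Write $\sqrt f=e^{G/2}h$. For small $t>0$ the remaining part is at most
$$\int_{|u|\le2\eta}f(u)\{h(u+t)/h(u)-1\}^2du.\tag{A.18}$$

Under (a), $(\log h)'(u)=o(|u|^{p-1})$ and $h$ is even. Given $\epsilon>0$, a small $\eta$ therefore ensures that
$$|\log h(u+t)-\log h(u)|\le\epsilon|\lambda_p(u+t)-\lambda_p(u)|.$$
Split the integral at $|u|=2t$. Potter's bounds show that for small $\epsilon$ the inner part is at most $C\epsilon^2v(t)$. The outer part is at most $C\epsilon^2t^2\mathbb E[|U|^{2p-2};|U|>2t]$. So (A.18) is at most $C\epsilon^2J(t)$, with $C$ free of $\epsilon$.

Under (b), $h(u)=\mathcal L(|u|)^{1/2}$ and $J(t)\asymp t^\zeta$. By continuity, $|u|\le2t$ contributes $o(t^\zeta)$. Elsewhere $|u|\asymp|u+t|$, and increments of $\mathcal L^{1/2}$ are bounded by a multiple of those of $\mathcal L^{1/s}$. That part is $O(t^{\min(s,2)})=o(t^\zeta)$, by boundedness if $s\le2$ and by Hölder's inequality if $s>2$. ∎

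### A.7. Proof of Theorem 3

Suppose that such $\check\Pi_n$ exist. Take $\beta_0=0$ and $\delta=n^{-1/(1+2p)}$, and write $\Pi^f_n$ for the Pitman distribution under $f$. Uniformly over $\mathcal C_p$ we have $|(\sqrt f)'(u)|\le C|u|^{p-1}$, and hence $H(t)\le C|t|^{1+2p}$.

Let $f\in\mathcal C_p$ have amplitude $L$ equal to a constant $l\in\{1,2\}$ near 0. Fix $K\ge2e^{1/p}$. For large $n$, define $g_n\in\mathcal C_p$ by the amplitude $L_n$ that equals $L$ on $[K\delta,\infty)$, equals $3-l$ on $(0,2\delta]$, and is linear in $\log u$ in between. Put $q_n(u)=(L_n-L)(|u|)|u|^p$.

The chi-squared divergence of $g_n$ from $f$ is $O(\int q_n^2)=O(1/n)$. So the sample law under $g_n$ is contiguous to that under $f$, and
$$\mathbb E_{g_n}\|\check\Pi_n-\Pi_n^f\|_{TV}\to0.\tag{A.19}$$

We next bound $d_n=\mathbb E_{g_n}\|\Pi_n^f-\Pi_n^{g_n}\|_{TV}$ from below. Let $V=\log(d\Pi_n^f/d\Pi_n^{g_n})$, and compute under $g_n$. By (A.3), $\mathbb E|e^{V(0)}-1|=2d_n$. Thus $\mathbb P(|V(0)|>\eta)\le4d_n/\eta$ for $0<\eta\le1$.

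Take $t=c_1\delta$, with $c_1=c_1(p)<1$ so small that the sample laws with centres $0$ and $t$ are within total variation $1/4$. Equivariance then gives
$$\mathbb P\{|V(t)-V(0)|\le2\eta\}\ge3/4-8d_n/\eta.$$
Now $V(t)-V(0)=\sum_i\{q_n(U_i-t)-q_n(U_i)\}$. The summands are uniformly $o(1)$, and each vanishes with probability $1-o(1)$. For large $n$, the variance of the sum is therefore at least
$$cn\int_{|u|\le\delta}(|u-t|^p-|u|^p)^2du=c_2>0,$$
where $c_2$ depends only on $p$. By the Berry–Esseen theorem, the last probability is at most $1/4+o(1)$ for a suitable $\eta=\eta(p)$. Hence $\liminf d_n\ge c_0=\eta/16$, and (A.19) gives
$$\liminf_{n\to\infty}\mathbb E_{g_n}\|\check\Pi_n-\Pi_n^{g_n}\|_{TV}\ge c_0.$$
The constant $c_0$ does not depend on $f$ or $K$.

Start from $L\equiv1$ and repeat this modification, using $K=2e^{k/p}$ at stage $k$. Choose $n_k>n_{k-1}$ so large that the last expectation exceeds $c_0/2$ and the modification is confined to $(0,\eta_{k-1})$, where $\eta_0=1$. Then choose $\eta_k<n_k^{-1/(1+2p)}$ so small that any change of amplitude on $(0,\eta_k)$, within $[1,2]$, moves the density by at most $c_0/(8n_k)$ in $L_1$.

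The limiting amplitude satisfies $uL'(u)\to0$, so it defines a density in $\mathcal C_p$. By (A.5), passing to this density changes the expected error at $n_k$ by at most $c_0/4$. That error is therefore at least $c_0/4$ for every $k$, a contradiction. ∎
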